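# A short proof of the data-rate theorem for time-triggered control with unknown delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khojasteh, Tallapragada, Cortés, and Franceschetti gave lower bounds on the rate at which a time-triggered sensor must transmit to track or stabilize an unstable linear plant across a channel with unknown, bounded delay. They treat two schedules, each by its own recursion on uncertainty sets. Here both bounds are obtained from one covering inequality applied at a single instant. As in the original arguments, packet sizes may vary but are assigned in advance. Scalar examples show that this assumption cannot be dropped for the second schedule. They also show that the strict inequality stated for the first schedule, which we prove for packets of constant size, can become an equality when the sizes vary.

## I. Introduction

When a feedback loop is closed over a digital channel, the controller must learn about the state at least as fast as the plant expands its uncertainty. *Data-rate theorems* make this requirement quantitative [3], [4]. Versions with a prescribed exponential decay appear in [6], [7], and channels with delays are treated in [5].

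Khojasteh, Tallapragada, Cortés, and Franceschetti [1], [2] distinguish the rate at which the controller obtains information from the rate at which the sensor emits bits. The main result proved in [1] is a data-rate theorem for the second quantity under time triggering. It has two parts. Let $T$ be the clock period, $\gamma$ the delay bound, and $A$ the $n\times n$ plant matrix. If the sensor transmits at every tick, then asymptotic tracking or stabilization requires a rate of
$$\frac{\operatorname{tr}(A)}{\ln 2}\,\max\Big\{1,\frac{\gamma}{T}\Big\}$$
[1, Thm. 2]. If the sensor waits for each packet to arrive before sending the next, then tracking with exponent $\sigma$ requires, for some delay realization, a rate of
$$\frac{\operatorname{tr}(A)+n\sigma}{\ln 2}\,\Big(\Big\lfloor\frac{\gamma}{T}\Big\rfloor+1\Big)$$
[1, Thm. 3]. Both arguments treat the packet sizes as assigned in advance.

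The only earlier proofs we know are those in [1]. The first introduces an auxiliary observer without delay, propagates the volume of its uncertainty set packet by packet, and transfers the estimate to the controller in two cases. The second runs another volume recursion and then counts a covering.

Neither the observer nor the recursions are needed. Under either schedule, the largest delay lets one packet through every $\tau$ seconds, for an explicit $\tau$. The first $N$ packets must therefore pay for $N\tau$ seconds of expansion, although the sensor may emit them in $NT$ seconds. The two factors above are the two values of $\tau/T$. Sections III and IV contain the whole proof, which covers both schedules, both tracking and stabilization, and both asymptotic and exponential convergence.

The ingredients are not new. The covering count is the classical one of Tatikonda and Mitter [3, Props. 3.1 and 3.2], also used in [1], [2], and we prove it in full. The extreme delay realizations, and the idea of sizing packets for the largest delay while measuring the rate at the smallest, come from [1]. Our contribution is the reduction of both bounds to one use of that count.

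We depart from the printed statements in two respects, and Section V shows that both changes are forced. First, we make the assumption on packet sizes explicit. Second, [1, Thm. 2] has a strict inequality, which we prove for constant packet size but which is false for general sizes. In general we prove the weak inequality, together with the fact that the surplus of bits over the threshold tends to infinity. The event-triggering results stated without proof in [1, Sec. V] are not considered here.

*Notation.* We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B(r)$ for the closed ball of radius $r$ about the origin. For $\sigma\ge0$, set
$$h_\sigma=\frac{\operatorname{tr}(A)+n\sigma}{\ln 2}.$$

## II. Problem formulation

*System model.* Following [1], the plant is
$$\dot x=Ax+Bu,\qquad x(0)\in\mathcal B(L)\subset\mathbb R^n, \tag{1}$$
where $L>0$ and the eigenvalues of $A$ have positive real parts. A sensor observes $x$ and sends packets, numbered $k=0,1,\dots$, to a controller. The controller produces the input $u$ and an estimate $\hat x$, with error $z=x-\hat x$.

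The *data* of the controller at time $t$ are the contents and arrival times of the packets received before $t$. We assume only that these data determine $\hat x(t)$ and the input on $[0,t]$. The rule by which the sensor fills its packets is arbitrary.

*Communication delay.* Packet $k$ is sent at time $t_s^k$ and arrives at time
$$t_c^k=\max\{t_s^k,\,t_c^{k-1}\}+\Delta_k,\qquad 0\le\Delta_k\le\gamma, \tag{2}$$
where $t_c^{-1}=0$ and the $\Delta_k$ are not known beforehand. Thus packets arrive in order, and one that finds the channel empty is delayed by at most $\gamma$. These are the channel hypotheses of [1, Thm. 2]. Allowing further delay realizations would leave our lower bounds valid.

*Time-triggered schedules.* Fix $T>0$ and let $t_s^0=0$. The *periodic* and *waiting* schedules of [1] are
$$t_s^{k+1}=t_s^k+T, \tag{P}$$
$$t_s^{k+1}=t_s^k+(\lfloor\Delta_k/T\rfloor+1)T. \tag{W}$$
Under (W), each packet arrives before the next one leaves, so $t_c^k=t_s^k+\Delta_k$. Define
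$$\tau=\begin{cases}\max\{T,\gamma\}&\text{under (P)},\\ (\lfloor\gamma/T\rfloor+1)T&\text{under (W)}.\end{cases}$$

*Information transmission rate.* Packet $k$ has $g_k\ge0$ bits. The sizes are *preassigned* if the sequence $g_0,g_1,\dots$ depends on neither the state nor the delays. Put
$$G_N=\sum_{k=0}^{N-1}g_k,\qquad R_s=\limsup_{N\to\infty}\frac{G_N}{t_s^N}.$$

*Control objectives.* Asymptotic observability and asymptotic stabilizability [3] concern $y=z$ and $y=x$, respectively. They require that $y(t)\to0$ uniformly over the initial states, and that $\sup_t\|y(t)\|\to0$ as $x(0)\to0$. Our lower bounds use only the first requirement. Since the delays are unknown, an objective must be met for every delay realization.

## III. Necessary condition on the information at the controller

We begin with the covering count, in a form that treats the state and the estimation error together.

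**Theorem 1.** *Consider the plant (1), let $y$ be either $x$ or $z$, and fix $t\ge0$. Suppose that, as $x(0)$ ranges over $\mathcal B(L)$, the data of the controller at time $t$ take at most $2^b$ values and $\|y(t)\|\le\epsilon$. Then*
$$b\ge h_0t+n\log(L/\epsilon). \tag{3}$$

*Proof.* By variation of constants, $y(t)=e^{At}x(0)-c$, where $c$ depends only on the input on $[0,t]$ and on $\hat x(t)$. Hence $c$ takes at most $2^b$ values, and the balls of radius $\epsilon$ about these values cover $e^{At}\mathcal B(L)$. Since $\det e^{At}=e^{t\operatorname{tr}(A)}$, comparing volumes gives $2^b\epsilon^n\ge e^{t\operatorname{tr}(A)}L^n$. ∎

**Remark 1.** For $\epsilon=Ce^{-\sigma t}$, inequality (3) reads $b\ge h_\sigma t+n\log(L/C)$. This gives both finite-time bounds of [1, Thm. 1]. In the first, $\|z(0)\|$ plays the role of the constant $C$, and in the second $C=L$. •

## IV. Necessary condition on the transmission rate

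The main result follows by choosing the time at which to apply (3).

**Theorem 2.** *Consider the model of Section II with schedule (P) or (W) and preassigned packet sizes. Let $y$ be either $x$ or $z$, and let $\epsilon_N$ be the supremum of $\|y(N\tau)\|$ over $x(0)\in\mathcal B(L)$ when $\Delta_k\equiv\gamma$. Then*
$$G_N\ge h_0N\tau+n\log(L/\epsilon_N)\qquad\text{for all }N\ge1. \tag{4}$$
*Consequently, the following hold for every delay realization under (P), and for the realization $\Delta_k\equiv0$ under (W).*

1. *If $\epsilon_N\to0$, then $G_N-h_0N\tau\to\infty$ and $R_s\ge h_0\,\tau/T$. The last inequality is strict if all packets have the same size.*
2. *If $\epsilon_N\le Ce^{-\sigma N\tau}$ for some $C,\sigma>0$ and all $N\ge1$, then $R_s\ge h_\sigma\,\tau/T$.*

*Proof.* Let $\Delta_k\equiv\gamma$. Then $t_c^k\ge k\tau$. Indeed, under (P), equation (2) gives both $t_c^k\ge kT$ and $t_c^k\ge k\gamma$, and under (W) we have $t_c^k\ge t_s^k=k\tau$. So only the first $N$ packets can arrive before time $N\tau$. Their arrival times do not depend on $x(0)$, and therefore the data of the controller at time $N\tau$ take at most $2^{G_N}$ values. Theorem 1 gives (4).

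The numbers $G_N$ do not depend on the delays. Under (P), and under (W) with $\Delta_k\equiv0$, we have $t_s^N=NT$. Dividing (4) by $NT$ then gives both rate bounds. Finally, if $\epsilon_N\to0$, then (4) shows that $G_N-h_0N\tau\to\infty$. When $G_N=Ng$, this forces $g>h_0\tau$, that is, $R_s>h_0\tau/T$. ∎

**Remark 2 (the two theorems of [1]).** Asymptotic observability gives $\epsilon_N\to0$ for $y=z$, and asymptotic stabilizability does so for $y=x$. Part 1 under (P) is thus [1, Thm. 2], with the strict inequality qualified as in Section I.

The hypothesis of [1, Thm. 3] is that $\|z(t_s^k)\|\le\|z(0)\|e^{-\sigma t_s^k}$ under (W). Since $t_s^N=N\tau$ when $\Delta_k\equiv\gamma$, part 2 applies with $C=L+\|\hat x(0)\|$. It yields $R_s\ge h_\sigma(\lfloor\gamma/T\rfloor+1)$, which is the conclusion of that theorem. •

This completes the proof of the two bounds. The next two remarks show that they also hold under other readings of the hypotheses of [1].

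**Remark 3 (pointwise convergence).** Part 1 remains true if $y(t)\to0$ for each initial state, without uniformity. Fix $\epsilon>0$ and take $\Delta_k\equiv\gamma$. Let $X_K$ be the set of initial states for which $\|y(N\tau)\|\le\epsilon$ for all $N\ge K$. These sets increase to $\mathcal B(L)$, so some $X_K$ has outer measure at least half the volume of $\mathcal B(L)$. Covering $e^{AN\tau}X_K$ as in Theorem 1 gives
$$G_N-h_0N\tau\ge n\log(L/\epsilon)-1\qquad(N\ge K).$$
Since $\epsilon$ is arbitrary, the left side tends to infinity. •

**Remark 4 (sizes assigned to clock ticks).** The packet size is written $g(t_s^k)$ in [1], so it could be a fixed function of the sending time instead of the packet number. This makes no difference under (P). Under (W), the bound is also unchanged.

To see this, let $M=\tau/T$ and assume $\|z(t_s^k)\|\le Ce^{-\sigma t_s^k}$ for all initial states and delays. For $r\in\{1,\dots,M\}$, take $\Delta_0=(r-1)T$ and $\Delta_k=\gamma$ for $k\ge1$. Theorem 1 at time $t_s^{N+1}=rT+N\tau$ gives
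$$g(0)+\sum_{i=0}^{N-1}g(rT+i\tau)\ge h_\sigma N\tau+n\log(L/C).$$
Summing over $r$ yields $\sum_{j=1}^{NM}g(jT)\ge Mh_\sigma N\tau-O(1)$. Hence $R_s\ge Mh_\sigma$ when $\Delta_k\equiv0$. •

## V. Sufficient conditions in the scalar case

This section is not needed for the proof above. It shows that the constants in Theorem 2 are attained and that its two qualifications are necessary.

**Theorem 3.** *Consider the model of Section II with the scalar plant $\dot x=ax+u$, where $a>0$ and $L=1$. Let $\sigma>0$. Each of the following is achieved by a single scheme for all initial states and all delay realizations (2).*

1. *Under (P) or (W), with preassigned sizes: asymptotic observability and stabilizability with $R_s\le h_0\tau/T$.*
2. *Under (P) or (W), with preassigned sizes: $|z(t)|\le2e^{(a+\sigma)\tau}e^{-\sigma t}$ for all $t\ge0$, with $R_s\le h_\sigma\tau/T$.*
3. *Under (W), with sizes that depend on past delays: $|z(t_s^k)|\le|z(0)|e^{-\sigma t_s^k}$ for all $k$, with $R_s=h_\sigma$.*

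*Proof.* We use the familiar device of revealing the initial state digit by digit; compare the bit-level models in [8]. The sensor sends the sign of $x(0)$, followed by the binary digits of $|x(0)|$, with $1=0.11\ldots$. Let $q_b$ be the truncation of $x(0)$ given by the first $b$ bits, with $q_0=0$. Having received $b$ bits, the controller sets
$$\hat x(t)=e^{at}q_b+\int_0^te^{a(t-s)}u(s)\,ds,$$
so that
$$|z(t)|\le e^{at}\min\{|x(0)|,\,2^{1-b}\}. \tag{5}$$

For either schedule and any delays, $t_s^k\le k\tau$ and $\gamma\le\tau$. Induction in (2) then gives $t_c^k\le(k+1)\tau$. Thus the first $N$ packets have arrived by time $N\tau$, and
$$|z(t)|\le2e^{a\tau}\,2^{h_0N\tau-G_N}\qquad\text{for }N\tau<t\le(N+1)\tau. \tag{6}$$
Also $t_s^N\ge NT$, so $R_s\le\limsup_N G_N/(NT)$.

For part 1, take $G_N=\lceil h_0N\tau+\sqrt N\,\rceil$. By (6), $z(t)\to0$ uniformly. Combined with (5), this shows that $\sup_t|z(t)|\to0$ as $x(0)\to0$. The input $u=-(a+1)\hat x$ gives $\dot x=-x+(a+1)z$, so $x$ inherits both properties.

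For part 2, take $G_N=\lceil h_\sigma N\tau\rceil$. The right side of (6) is then at most $2e^{a\tau}e^{-\sigma N\tau}\le2e^{(a+\sigma)\tau}e^{-\sigma t}$.

For part 3, change $q_0$ to $2$. Then $|z(0)|\ge1$, and (5) still holds for $b\ge1$. Let packet $k$ bring the total number of bits sent to
$$G_{k+1}=1+\lceil h_\sigma(t_s^k+\tau)\rceil.$$
These bits all arrive before $t=t_s^{k+1}$, and $t\le t_s^k+\tau$. Hence (5) gives $|z(t)|\le e^{at}2^{-h_\sigma t}=e^{-\sigma t}$. Finally, $G_N-h_\sigma t_s^N$ is bounded, so $R_s=h_\sigma$. ∎

**Remark 5.** Part 1 shows that the strict inequality in [1, Thm. 2] fails when the packet sizes vary, already for $\gamma<T$, where packets never queue. The argument given there does not exclude equality either.

Part 3 shows that, for $\gamma\ge T$, the bound of [1, Thm. 3] fails if the sizes may react to past delays. The proof in [1] uses preassigned sizes when it carries the bit count from the realization $\Delta_k\equiv\gamma$ over to $\Delta_k\equiv0$. •

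## VI. Conclusions

For preassigned packet sizes, both time-triggered bounds of [1] follow from one volume comparison at time $N\tau$. The penalty for delay is the ratio $\tau/T$ between the slowest delivery period and the fastest sending period. The bounds are attained for scalar plants. Under the waiting schedule, a scalar plant can be tracked with no penalty at all once the packet sizes adapt to past delays.
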